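\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\title{On the area of Finsler spheres: a sharp Gauss--Bonnet inequality for reversible and Zermelo-like problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{coro}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\renewcommand{\H}{\mathcal{H}}
\newcommand{\vh}{\boldsymbol{\vec h}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\dL}{d\mathcal{L}}
\newcommand{\dR}{d\mathcal{R}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\Exp}{\operatorname{Exp}}
\newcommand{\inj}{\operatorname{inj}}
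\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\up}{\Upsilon}
\numberwithin{equation}{section}

\begin{document}
\maketitle

\begin{abstract}
The classical Gauss--Bonnet formula fails for Finsler surfaces. We prove that its mean value form survives for every reversible Finsler metric on the sphere or the projective plane: the flag curvature $\kappa$ and the Holmes--Thompson area $A$ satisfy $\min\kappa\le2\pi\chi/A\le\max\kappa$, with strict inequalities unless the metric is round. The right-hand inequality comes from a stronger one: a reversible Finsler two-sphere with no conjugate time smaller than $\pi$ has area at least $4\pi$, with equality exactly when all first conjugate times equal $\pi$. We also obtain Berger's isoembolic inequality, with its Riemannian constant, for all closed reversible Finsler surfaces. Without reversibility, we prove $A\max\kappa\ge2\pi\chi$ for Zermelo's problem on any closed Riemannian surface with a drift of norm less than one. For an arbitrary Finsler metric on the sphere or the projective plane we prove it up to a factor $8$.
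\end{abstract}

\section{Introduction}

This paper deals with time-optimal control problems on a closed surface $M$ whose curves of admissible velocities are strongly convex and surround the origin, that is, with Finsler metrics. Such a problem has a curvature $\kappa$, which is a function on the level set $\H$ of its Hamiltonian. It also has an area $A$, the Liouville volume of $\H$ divided by $2\pi$. We ask how these invariants are related to the Euler characteristic $\chi$.

For Zermelo's navigation problem on a Riemannian surface, Serres \cite{Serres} proved an inequality $\int_\H\varphi\kappa\,\dL\ge4\pi^2\chi$ with a positive weight $\varphi$. He observed that the method does not reach general Finsler surfaces, since it starts from the classical Gauss--Bonnet formula. The Finslerian versions of that formula (see \cite{BaoChern}) contain additional terms on which a bound for $\kappa$ gives no direct control. Still, the most basic consequence of the formula,
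\begin{equation}\label{GB}
A\cdot\max_\H\kappa\ \ge\ 2\pi\chi(M),
\end{equation}
makes sense for every problem. It says that a sphere with curvature at most $1$ has area at least $4\pi$.

Our main goal is to prove (\ref{GB}) for all reversible problems on surfaces with $\chi>0$. We show more: if no conjugate time is smaller than $T$, then $A\ge2T^2\chi/\pi$, and equality holds exactly when every first conjugate time equals $T$. This is Theorem \ref{main}. In the Riemannian case it is the inequality of Green \cite{Green}, whose proof estimates the total curvature and then applies the Gauss--Bonnet formula. That proof cannot be adapted. The Finsler metrics which realize equality form an infinite-dimensional family, and all of them except the round one have total curvature strictly less than $4\pi^2\chi$. Together with a volume estimate of known type, Theorem \ref{main} shows that $\kappa$ always takes the value $2\pi\chi/A$ (Theorem \ref{meanvalue}).

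The proof has a local part and a topological part. In Section \ref{SecRev} we show that every geodesic half-ball of radius $T$, counted with multiplicity, has at least the area of a hemisphere of the round sphere of diameter $T$. In Section \ref{SecGB} we show that the sphere contains two disjoint embedded half-balls of any radius less than $T$.

The local part has a consequence on every closed reversible surface: a ball whose radius $r$ does not exceed the injectivity radius has area at least $4r^2/\pi$ (Theorem \ref{isoembolic}). Hence Berger's isoembolic inequality \cite{Berger} holds for reversible Finsler surfaces. For Riemannian metrics the estimate for balls is one of two conjectures of Berger (see \cite[\S6]{CrokeKatz}), both treated in all dimensions in the recent preprint \cite{BVC}. The other conjecture concerns radii up to half the injectivity radius, and its constant does not pass to Finsler discs with minimizing geodesics: Cossarini and Sabourau \cite{CS} showed that $8/\pi$ drops to $6/\pi$. The constant $4/\pi$ does pass to Finsler metrics, as does the constant in Pu's inequality by a theorem of Ivanov \cite{Ivanov}.

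Our last goal is to remove reversibility, and it is only partly achieved (Section \ref{SecNonRev}). For Zermelo's problem, the weight of \cite{Serres} has mean greater than $1$ unless the drift vanishes, so it does not give (\ref{GB}) on the sphere. We find another weight, of mean exactly $1$, for which the Gauss--Bonnet inequality still holds. This proves (\ref{GB}) for every drift of norm less than one (Theorem \ref{zermelo} and Corollary \ref{zermelocor}). For an arbitrary problem on the sphere, we extend a theorem of Bavard \cite{Bavard} on points of large injectivity radius, and we deduce (\ref{GB}) with $\pi/4$ in place of $2\pi$ (Theorems \ref{thick} and \ref{general}).

\section{Two-dimensional control systems}

All data are of class $C^\infty$, and $M$ is a closed connected surface. The facts recalled in this section can be found in \cite[Ch.~23]{AS} and \cite[Ch.~5--8]{BCS}.

\subsection{Curvature and area}

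By a \emph{control system} on $M$ we always mean a system $\dot q=\boldsymbol f(q,u)$, $u\in S^1$, whose curves of admissible velocities are embedded, strongly convex, and surround the origin. They are the unit circles of a Finsler metric $F$. Time along an admissible curve is its length, and the minimal time from $p$ to $q$ is denoted by $d(p,q)$. The system is \emph{reversible} if $F(-\xi)=F(\xi)$ for all $\xi\in TM$.

Let $h(\la)=\max_u\langle\la,\boldsymbol f(q,u)\rangle$ for $\la\in T^*_qM$, let $\H=h^{-1}(1)$, and let $\pr:\H\to M$ be the projection, with fibres $\H_q$. The Liouville form restricts to a contact form $\omega$ on $\H$, whose Reeb field is the Hamiltonian field $\vh$. The trajectories of $\vh$ project to the unit speed \emph{geodesics}. The velocity $\xi_\la=\pr_*\vh(\la)$ is the only unit vector with $\langle\la,\xi_\la\rangle=1$, and $\la$ is less than $1$ on all other unit vectors. The map $\la\mapsto\xi_\la$ is a diffeomorphism from $\H_q$ onto the unit circle of $T_qM$.

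The measure $\dL=|\omega\wedge d\omega|$ is invariant under the flow $e^{t\vh}$. The \emph{area} of $D\subset M$ is the Holmes--Thompson area
\begin{equation}\label{area}
A(D)=\frac1{2\pi}\int_{\pr^{-1}D}\dL=\frac1\pi\int_D\big|\{\la\in T^*_qM:h(\la)\le1\}\big|\,dq ,
\end{equation}
where $|\cdot|$ and $dq$ are the Lebesgue measures in canonical coordinates. We write $A=A(M)$.

Each curve $\H_q$ has a parameter $\theta$, unique up to sign and translation, for which $\la''=-\la+b\la'$ with some function $b$. Put $\vv=\partial/\partial\theta$. The \emph{curvature} is defined by $[\vh,[\vv,\vh]]=\kappa\vv$, and it coincides with the flag curvature of $F$. Along the trajectory of $\la$ one has
\begin{equation}\label{jacobi}
e^{t\vh}_*\vv=\dot y\,\vv+y\,[\vv,\vh],\qquad \ddot y+\kappa y=0,\quad y(0)=0,\quad\dot y(0)=1 .
\end{equation}
The positive zeros of $y$ are the \emph{conjugate times}. By Sturm's theorem, if $\kappa\le1$ there is no conjugate time smaller than $\pi$, and $\pi$ is a conjugate time only if $\kappa=1$ on $[0,\pi]$.

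\begin{example}\label{projective}
Take a smooth positive density on the space of great circles of $S^2$. Define the length of a curve as the integral of its number of intersections with these circles. This gives a reversible Finsler metric whose geodesics are the great circles (see \cite{AP}). All half great circles have the same length, so all first conjugate times are equal. These metrics depend on an arbitrary function of two variables.
\end{example}

\subsection{The exponential map}

From now on, $T>0$ denotes a number such that \emph{no conjugate time is smaller than $T$}. Put $B_p(r)=\{\xi\in T_pM:F(\xi)<r\}$. We use the following standard facts.

\begin{itemize}
\item[(E1)] The map $\Exp(p,\xi)=(p,\exp_p\xi)$ is a local $C^1$ diffeomorphism on $\{F<T\}\subset TM$, smooth off the zero section. So for $r<T$, distinct points of $\{F\le r\}$ with the same image stay a definite distance apart.

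\item[(E2)] (Gauss lemma.) Along a path in $T_pM$, the function $F$ increases at most by the length of the image of the path under $\exp_p$. Where $\exp_p$ is regular, equality holds only for outward radial paths. Hence every path of length less than $T$ starting at $p$ has a unique lift to $B_p(T)$ starting at $0$. The lift depends continuously on the path and on $p$.

\item[(E3)] Let $i(p)$ be the largest time up to which all geodesics from $p$ are minimizing. The function $i$ is continuous and positive, and $\exp_p$ is a diffeomorphism from $B_p(i(p))$ onto its image. If a geodesic stops minimizing at a time $t<T$, a second minimizing geodesic of length $t$ has the same endpoints.
\end{itemize}
The injectivity radius is $\inj M=\min i$.

\section{Reversible problems}\label{SecRev}

In this section the system is reversible and $M$ is any closed surface. Fix $p\in M$. We give $B=B_p(T)$ the smooth structure and the Finsler metric pulled back by $\exp_p$. Fix a unit vector $e\in T_pM$. By reversibility, the diameter $\sigma(s)=se$, $|s|<T$, is a geodesic of $B$.

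\subsection{Geodesics that meet a diameter twice}

The lifting argument in the next proof is that of Klingenberg's long homotopy lemma; compare \cite{AM}.

\begin{lemma}\label{nobigon}
Let $\eta:[0,b]\to B$, $b>0$, be a geodesic from $\sigma(s_1)$ to $\sigma(s_2)$, transverse to $\sigma$ at $\eta(0)$. Then $|s_1|+b+|s_2|\ge2T$.
\end{lemma}

\begin{proof}
Consider a closed geodesic polygon in $M$ of length $\ell<2T$, with a base point $x$. Following it from $x$ in the two directions gives two \emph{halves} of length $\ell/2$ with a common endpoint. Call the polygon \emph{trivial} if the lifts of the two halves to $B_x(T)$ have the same endpoint.

In a continuous family of such polygons, parametrized with constant speed, the endpoints of the two lifts vary continuously and have the same image under $\Exp$. By (E1), triviality is an open and closed condition. In particular it does not depend on the base point.

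Suppose that $|s_1|+b+|s_2|<2T$. For $\tau\in[0,b]$, let $\Delta_\tau$ be the triangle formed by the radial segment from $0$ to $\eta(0)$, the arc $\eta|_{[0,\tau]}$, and the radial segment from $\eta(\tau)$ to $0$. Applying (E2) to $\eta$ run backwards gives $F(\eta(\tau))\le|s_2|+b-\tau$. So $\Delta_\tau$ has length less than $2T$.

The triangle $\Delta_0$ is a segment run back and forth, and it shrinks to a point. The triangle $\Delta_b$ is the bigon formed by $\eta$ and the arc of $\sigma$ from $\sigma(s_2)$ to $\sigma(s_1)$, with a doubled segment attached if $s_1s_2>0$. This segment can be retracted. Thus the image of the bigon in $M$ is joined to a constant loop by polygons of length less than $2T$, and it is trivial.

Base it at $x=\exp_p\eta(0)$. Its length is $\ell=b+|s_1-s_2|$. One half lies in the longer side, so it is a geodesic, and its lift ends at a vector of norm $\ell/2$. The lift of the other half ends at the same vector. By the equality case of (E2), the two halves are the same geodesic.

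If $s_1\ne s_2$, this contradicts the transversality of $\eta$ and $\sigma$. If $s_1=s_2$, it gives $\exp_p\eta(t)=\exp_p\eta(b-t)$ for $0\le t\le b/2$. The velocity would then vanish at $t=b/2$, which is absurd.
\end{proof}

\subsection{The area of a half-ball}

Let $P\subset T_pM$ be one of the two open half-planes bounded by $\R e$.

\begin{proposition}\label{halfball}
For the pulled-back metric, $A(B\cap P)\ge2T^2/\pi$. If equality holds, then $T$ is a conjugate time for every geodesic leaving $p$ with velocity in $P$.
\end{proposition}

\begin{proof}
We work with the Hamiltonian flow of $B$. On the fibre $\H_{\sigma(s)}$, the function $c=\langle\la,\dot\sigma(s)\rangle$ has exactly two critical points. They are the covectors with velocity $\pm\dot\sigma(s)$, and the critical values are $\pm1$. Hence the covectors over $\sigma$ whose velocity points into $P$ form a surface $\la(s,c)$, with $|s|<T$ and $|c|<1$. On this surface $\omega=c\,ds$.

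By (E2), the map
\[
\Phi(s,c,t)=e^{t\vh}\la(s,c),\qquad |s|<T,\quad|c|<1,\quad0<t<T-|s|,
\]
is well defined. Since $\Phi^*\omega=dt+c\,ds$, we have $\Phi^*\dL=ds\,dc\,dt$.

The geodesic of $\la(s,c)$ does not return to $\sigma$ at a time $t<T-|s|$. Indeed, a return at $\sigma(s')$ would give $|s|+t+|s'|<2T$, against Lemma \ref{nobigon}. It follows that $\Phi$ is injective and that its image $W$ lies over $B\cap P$. The volume of $W$ is
\[
2\int_{-T}^T(T-|s|)\,ds=2T^2 .
\]

The set $-W$ of opposite covectors has the same volume, and it is disjoint from $W$. To see this, suppose that $\Phi(s_1,c_1,t_1)=-\Phi(s_2,c_2,t_2)$. Then a geodesic of length $t_1+t_2$, transverse to $\sigma$, joins $\sigma(s_1)$ to $\sigma(s_2)$, and $|s_1|+t_1+t_2+|s_2|<2T$. This again contradicts Lemma \ref{nobigon}. Therefore $2\pi A(B\cap P)\ge4T^2$.

Now suppose that $T$ is not a conjugate time for some unit vector $\xi\in P$. The pulled-back metric then extends to a small neighbourhood $U\subset P$ of $z=T\xi$. Let $\la$ be a covector over $z$ which is a limit of points $\Phi(s_n,c_n,t_n)$. Choose $\delta>0$ such that the geodesic $\eta$ of $\la$ lies in $U$ for times in $[-\delta,0]$. For large $n$ we have $t_n>\delta$, and (E2) gives
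\[
F\big(\pr\Phi(s_n,c_n,t_n-\delta)\big)\le|s_n|+t_n-\delta<T-\delta .
\]
So $F(\eta(-\delta))\le T-\delta$, while $F(\eta(0))=T$. By (E2), $\eta$ is radial.

Thus at most two covectors over $z$ lie in the closure of $W\cup-W$. A small neighbourhood of any other one contains a nonempty open set of covectors over $B\cap P$ that misses $W\cup-W$. The inequality is then strict.
\end{proof}

\subsection{An isoembolic inequality}

We first describe the metrics that will realize equality. The argument is classical in the Riemannian case \cite{Green}.

\begin{lemma}\label{wieder}
Suppose that every first conjugate time of a reversible system equals $T$, and that either $M$ is a sphere or $\inj M\ge T$. Then $M$ is a sphere, $\inj M=T$, and $A=4T^2/\pi$.
\end{lemma}

\begin{proof}
By (\ref{jacobi}), $\exp_p$ maps the circle $\{F=T\}$ to one point $p^*$. Thus $\gamma(t+T)=\gamma(t)^*$ for every geodesic $\gamma$. Reversibility gives $p^{**}=p$, so all geodesics have period $2T$. Reversing at time $T$ is a homeomorphism from the set of geodesics leaving $p$ onto the set of geodesics leaving $p^*$.

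Collapse the boundary of the closed ball of radius $T$ to a point. By the above, $\exp_p$ induces a local homeomorphism from the resulting sphere to $M$, hence a covering. Under either hypothesis it has one sheet. So $M$ is a sphere and $i(p)=T$ for all $p$.

A geodesic $\gamma$ through $p$ is a simple closed curve of length $2T$. It cuts $M$ into two half-balls. These are exchanged by $x\mapsto x^*$, because $(\exp_pt\xi)^*=\exp_p((t-T)\xi)$ for unit $\xi$. Hence every other geodesic crosses $\gamma$. After a crossing at $x$, the next one occurs at $x^*$, a time $T$ later.

So, up to a null set, $\H$ is swept out exactly once by flowing for times in $[0,T)$ the covectors over $\gamma$ with transverse velocity. In the coordinates $(s,c,t)$ of the previous proof, each side of $\gamma$ contributes $2T\cdot2\cdot T$. Thus $2\pi A=8T^2$.
\end{proof}

\begin{theorem}\label{isoembolic}
For a reversible control system on a closed surface $M$, every ball of radius $r\le\inj M$ has area at least $4r^2/\pi$. In particular
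\begin{equation}\label{iso}
A\ge\frac4\pi(\inj M)^2 .
\end{equation}
Equality holds in (\ref{iso}) if and only if $M$ is a sphere and all first conjugate times are equal.
\end{theorem}

\begin{proof}
By (E3) we may take $T=r$, and $\exp_p$ is injective on $B_p(r)$. Apply Proposition \ref{halfball} to both halves of this ball.

If equality holds in (\ref{iso}), it holds for every half-ball of radius $\inj M$. Then all first conjugate times equal $\inj M$. Lemma \ref{wieder} shows that $M$ is a sphere, and it also gives the converse.
\end{proof}

\section{A Gauss--Bonnet inequality for reversible problems}\label{SecGB}

A sphere with curvature at most $1$ may have thin necks, so Theorem \ref{isoembolic} does not suffice. The topology enters through the Jordan curve theorem.

\subsection{Lenses}\label{SecLens}

In this subsection $M=S^2$, and the system need not be reversible. A minimizing path has no corner. Hence two distinct minimizing geodesics from $p$ to $q$ meet only at their endpoints, and they cut $M$ into two discs.

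\begin{definition}
A \emph{lens} from $p$ to $q$ is a closed disc $D\subset M$ bounded by two distinct minimizing geodesics from $p$ to $q$. Its \emph{length} is $d(p,q)$. Its \emph{sector} $S(D)\subset T_pM$ is the closed sector between the two initial velocities which lies on the side of $D$.
\end{definition}

The absence of corners also gives the following property.
\begin{itemize}
\item[(L1)] A minimizing geodesic leaving $p$ with velocity in the interior of $S(D)$ stays in the interior of $D$, except that it may end at $q$. One leaving with velocity outside $S(D)$ stays outside $D$, with the same exception.
\end{itemize}
A lens properly contained in another one has smaller area. We also need a compactness property.
\begin{itemize}
\item[(L2)] For $r<T$, every sequence of lenses of length at most $r$ has a subsequence converging to a lens, and the areas converge.
\end{itemize}
Indeed, along a subsequence the sides converge in $C^1$ to minimizing geodesics, which are distinct by (E1). We may assume that each lens lies to the left of its first side. The indicator functions then converge pointwise off the limit curve. This is the meaning of convergence in (L2).

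\begin{lemma}\label{push}
Let $D$ be a lens from $p$ to $q$ of length $a<T$, which contains no third minimizing geodesic from $p$ to $q$. There are a unit vector $w\in T_pM$ and a number $m$ with the following properties.
\begin{enumerate}
\item[(a)] The function $\langle\la,w\rangle-m$ has exactly two zeros on $\H_p$, both simple. It is nonnegative exactly when $\xi_\la\in S(D)$.
\item[(b)] There is a smooth curve $p_\eps$, with $p_0=p$ and velocity $w$ at $\eps=0$, such that for small $\eps>0$ there is a lens $D_\eps\subsetneq D$ from $p_\eps$ to $q$. Its sides depend smoothly on $\eps\ge0$, its sector tends to $S(D)$, and its length is $a_\eps=a-m\eps+O(\eps^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\gamma_1,\gamma_2$ be the sides of $D$, with initial covectors $\la_1,\la_2$. The form $\la_1-\la_2$ is positive on $\dot\gamma_1(0)$ and negative on $\dot\gamma_2(0)$. So its kernel contains a unit vector $w$ in the interior of $S(D)$. Put $m=\langle\la_1,w\rangle=\langle\la_2,w\rangle<1$.

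The line $\langle\cdot,w\rangle=m$ cuts the strongly convex curve $\H_p$ transversally at $\la_1$ and $\la_2$. The arc on which $\langle\la,w\rangle>m$ contains the covector with velocity $w$. This proves (a).

By (E1), each $\gamma_j$ deforms smoothly and uniquely into a geodesic from any point $x$ near $p$ to $q$. By the first variation formula, the length $d_j(x)$ of this geodesic has differential $-\la_j$ at $p$. Thus $\{d_1=d_2\}$ is a smooth curve $p_\eps$ tangent to $w$. For small $\eps>0$, the point $p_\eps$ is interior to $D$. It is joined to $q$ by two distinct geodesics $\gamma_1^\eps,\gamma_2^\eps$ of the same length $a_\eps=a-m\eps+O(\eps^2)$.

Let $\gamma$ be a minimizing geodesic from $p_\eps$ to $q$. It does not pass through $p$, for otherwise both $\gamma_1$ and $\gamma_2$ would continue it without a corner. Nor does it meet a side $\gamma_j$ between $p$ and $q$, for then it would be tangent to $\gamma_j$ and would have passed through $p$. Hence $\gamma\subset D$.

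As $\eps\to0$, such geodesics accumulate only on minimizing geodesics from $p$ to $q$ inside $D$, that is, on $\gamma_1$ or $\gamma_2$. So for small $\eps$, the geodesic $\gamma$ is $\gamma_1^\eps$ or $\gamma_2^\eps$. As these have equal lengths, both are minimizing and both lie in $D$. They bound a lens $D_\eps\subset D$ which misses $p$. This lens lies on the same side of $\gamma_1^\eps$ as $D$ does of $\gamma_1$, since the other side contains points outside $D$. Hence $S(D_\eps)\to S(D)$.
\end{proof}

\subsection{Area and conjugate time}

\begin{proposition}\label{lensarea}
For a reversible system on $S^2$, every lens of length less than $T$ has area greater than $2T^2/\pi$.
\end{proposition}

\begin{proof}
Let $D_0$ be a lens of length $a_0<T$, and let $a_0\le r<T$. By (L2), among the lenses of length at most $r$ contained in $D_0$ there is one of least area. Call it $D$, and let it go from $p$ to $q$ with length $a$.

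A third minimizing geodesic from $p$ to $q$ inside $D$ would cut off a smaller lens. So Lemma \ref{push} applies, and minimality forces $a_\eps>r$ for all small $\eps>0$. Therefore
\[
a=r\qquad\text{and}\qquad m\le0 .
\]
By part (a) of that lemma, $S(D)$ contains the velocities of all $\la\in\H_p$ with $\langle\la,w\rangle\ge0$. The system is reversible, so the two ends of this arc have opposite velocities. Thus $S(D)$ contains an open half-plane $P$.

Every geodesic leaving $p$ with velocity in $P$ minimizes up to time $r$. Otherwise it would stop minimizing at a time $t<r$, at a point which is interior to $D$ by (L1). By (E3) and (L1), we would obtain a lens of length $t$ properly contained in $D$.

So $\exp_p$ embeds $B_p(r)\cap P$ into $D$. Proposition \ref{halfball}, with $r$ in place of $T$, gives $A(D_0)\ge2r^2/\pi$. Letting $r\to T$, we get $A(D_0)\ge2T^2/\pi$.

Finally, $D_0$ properly contains another lens of length less than $T$. It is either cut off by a third minimizing geodesic or given by Lemma \ref{push}. Applying the estimate to this smaller lens makes the inequality for $D_0$ strict.
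\end{proof}

\begin{theorem}\label{main}
Consider a reversible control system on the sphere or the projective plane, with no conjugate time smaller than $T$. Then
\[
A\ge\frac{2T^2}{\pi}\,\chi(M).
\]
Equality holds if and only if every first conjugate time equals $T$.
\end{theorem}

\begin{proof}
Passing to the double cover if necessary, we assume that $M=S^2$.

If $\inj M<T$, then by (E3) the sphere is the union of two lenses of length less than $T$ with disjoint interiors. Proposition \ref{lensarea} gives $A>4T^2/\pi$.

If $\inj M\ge T$, Theorem \ref{isoembolic} gives $A\ge4T^2/\pi$. In case of equality, every half-ball of radius $T$ has area $2T^2/\pi$. By Proposition \ref{halfball}, all first conjugate times then equal $T$. The converse is Lemma \ref{wieder}.
\end{proof}

\subsection{Area and curvature}

The opposite bound is much easier. The way we combine Sturm's theorem with the Blaschke--Santal\'o inequality follows the argument of Kim and Min \cite{KimMin} for constant curvature, and we claim no novelty for it.

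\begin{lemma}\label{bishop}
A reversible system on $S^2$ with $\kappa\ge1$ has $A\le4\pi$, with equality only for the round metric of curvature $1$.
\end{lemma}

\begin{proof}
Define $\mu>0$ on $\H$ by $|\la\wedge\la'|=\mu\,dA$, so that $\dL=\mu\,dA\,d\theta$. Write $\xi=\xi_\la$, so that $\xi'=\pr_*[\vv,\vh]$. The relations $\langle\la,\xi\rangle=1$, $\langle\la',\xi\rangle=0$ and $\la''=-\la+b\la'$ show that $(\xi,\xi')$ is the basis dual to $(\la,\la')$. Hence $dA(\xi,\xi')=1/\mu$.

If $K_q\subset T_qM$ is the unit ball and $K_q^\circ$ is its polar, (\ref{area}) gives
\begin{equation}\label{santalo}
\int_{\H_q}\frac{d\theta}\mu=\frac2\pi\,|K_q|\,|K_q^\circ|\le2\pi .
\end{equation}
The last step is the Blaschke--Santal\'o inequality for centrally symmetric convex bodies, in which equality holds only for ellipses \cite{Schneider}.

Since $\kappa\ge1$, the first conjugate time is at most $\pi$, and until that time $0\le y\le\sin t$ in (\ref{jacobi}). The minimizing geodesics from $p$ cover $M$, so
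\[
A\le\int_0^\pi\!\!\int_{\H_p}\frac{\sin t}{\mu(e^{t\vh}\la)}\,d\theta\,dt .
\]
Integrate over $p$. The Cauchy--Schwarz inequality, the invariance of $\dL$ and (\ref{santalo}) give
\[
A^2\le\int_0^\pi\sin t\int_\H\frac{\dL}{\mu\cdot(\mu\circ e^{t\vh})}\,dt\le2\int_\H\frac{\dL}{\mu^2}\le4\pi A .
\]
If $A=4\pi$, every $K_q$ is an ellipse. The metric is then Riemannian, and the classical Gauss--Bonnet formula gives $\kappa\equiv1$.
\end{proof}

\begin{theorem}\label{meanvalue}
Every reversible control system on the sphere or the projective plane satisfies
\[
\min_\H\kappa\ \le\ \frac{2\pi\chi(M)}{A}\ \le\ \max_\H\kappa .
\]
Both inequalities are strict unless the system is Riemannian of constant curvature.
\end{theorem}

\begin{proof}
We may assume that $M=S^2$ and, after rescaling, that $A=4\pi$. If $\min\kappa\ge1$, the metric is round by Lemma \ref{bishop}.

If $\max\kappa\le1$, Theorem \ref{main} applies with $T=\pi$, and we are in its equality case. So $\pi$ is a conjugate time along every geodesic. Sturm's theorem gives $\kappa\equiv1$, and the metric is again round by Lemma \ref{bishop}.
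\end{proof}

In particular we recover Bryant's theorem \cite{Bryant} that a reversible Finsler two-sphere of constant curvature is round.

\begin{remark}
In Theorem \ref{meanvalue}, the maximum of $\kappa$ cannot be replaced by its mean. Take a reversible sphere whose first conjugate times all equal $\pi$, as in Example \ref{projective}. The index form on $[0,\pi]$ is nonnegative, so
\[
\int_0^\pi\big(\cos^2t-\kappa(e^{t\vh}\la)\sin^2t\big)\,dt\ge0,\qquad\la\in\H,
\]
with equality only if $\kappa=1$ along the trajectory. Integrating over $\H$ gives $\int_\H\kappa\,\dL\le2\pi A=8\pi^2$. The inequality is strict unless the metric is round.
\end{remark}

\section{Non-reversible problems}\label{SecNonRev}

\subsection{Zermelo-like problems}

Let $g$ be a Riemannian metric on $M$. A \emph{Zermelo-like problem} is either Zermelo's problem $\dot q=\boldsymbol X(q)+u$, $|u|_g=1$, with a vector field satisfying $|\boldsymbol X|_g<1$, or the co-Zermelo problem
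\[
\dot q=\frac{u}{1+\langle\up,u\rangle},\qquad|u|_g=1,
\]
with a one-form satisfying $|\up|_g<1$. Every problem of the first kind has the same Hamiltonian as a problem of the second kind for another metric \cite[\S3.4]{Serres}, \cite{BRS}. So we consider the co-Zermelo problem of a pair $(g,\up)$. For the computations we orient $M$, passing to a double cover if necessary.

We recall the formulas of \cite[\S\S3.2--3.3]{Serres}. Translation by $\up$ and the metric $g$ identify $\H$ with the unit tangent bundle of $g$. On this bundle let $\vh_g$ be the geodesic field, $\vv_g$ the generator of the rotations of the fibres, and $\dR$ the Liouville measure of $g$. Let $\kappa_g$ be the Gaussian curvature. Define
\[
\beta(u)=\langle\up,u\rangle,\quad\varphi=1+\beta,\quad d\up=-\Omega\,dV_g,\quad G=\vh_g+\Omega\vv_g,\quad z=\frac{G\varphi}{2\varphi}.
\]
The fields $G$ and $[\vh_g,\vv_g]$ preserve $\dR$. One has $\vh=G/\varphi$, $\dL=\varphi\,\dR$, and
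\begin{equation}\label{curvZ}
\varphi^2\kappa=\kappa_g+\Omega^2+[\vh_g,\vv_g]\Omega-Gz+z^2 .
\end{equation}

\begin{theorem}\label{zermelo}
For a co-Zermelo problem on a closed surface, the function $\psi=\varphi(3-\varphi)/2$ is positive and satisfies
\[
\int_\H\psi\,\dL=\int_\H\dL,\qquad\qquad\int_\H\psi\kappa\,\dL\ge4\pi^2\chi(M).
\]
The inequality is an equality if and only if $\up$ is parallel.
\end{theorem}

\begin{proof}
Put $\rho=1-\beta/2>0$, so that $\psi\,\dL=\rho\varphi^2\dR$. We have $\rho\varphi^2=1+\frac32\beta-\frac12\beta^3$, and $\beta$ is odd under $u\mapsto-u$. So $\rho\varphi^2$, $\rho$ and $\varphi$ all have mean $1$ on each fibre. This proves the first identity.

Multiply (\ref{curvZ}) by $\rho$ and integrate against $\dR$. The first two terms give $4\pi^2\chi+2\pi\int_M\Omega^2dV_g$.

For the third term, let $u^\perp$ be the vector $u$ rotated by $\pi/2$. Then $[\vh_g,\vv_g]\beta=-\langle\nabla_{u^\perp}\up,u\rangle$, whose mean on each fibre is $-\Omega/2$. Integration by parts gives
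\[
\int\rho\,[\vh_g,\vv_g]\Omega\ \dR=\frac12\int\Omega\,[\vh_g,\vv_g]\beta\ \dR=-\frac14\cdot2\pi\int_M\Omega^2dV_g .
\]
Since $G\rho=-\varphi z$, the last two terms give
\[
\int(z\,G\rho+\rho z^2)\,\dR=-\frac32\int\beta z^2\,\dR=-\frac34\int\beta\,(z^2-\bar z^2)\,\dR,
\]
where $\bar z(u)=z(-u)$.

Write $G\varphi=E+O$, where $E=\langle\nabla_u\up,u\rangle$ is even and $O=\Omega\langle\up,u^\perp\rangle$ is odd. Then $2(1+\beta)z=E+O$ and $2(1-\beta)\bar z=E-O$. Subtracting gives the first of the following relations, and the second defines $Y$:
\[
O=(z-\bar z)+\beta(z+\bar z),\qquad Y=(z-\bar z)-\beta(z+\bar z).
\]
Hence $4\beta(z^2-\bar z^2)=O^2-Y^2$. The mean of $O^2$ on a fibre is $\frac12|\up|_g^2\Omega^2$. Collecting the terms, we obtain
\begin{equation}\label{identity}
\int_\H\psi\kappa\,\dL=4\pi^2\chi+2\pi\int_M\Big(\frac34-\frac3{32}|\up|_g^2\Big)\Omega^2\,dV_g+\frac3{16}\int Y^2\,\dR .
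\end{equation}
Both integrals on the right are nonnegative, which proves the inequality.

Equality means that $\Omega=0$ and $Y=0$. When $\Omega=0$ we have $Y=-2\beta E/(1-\beta^2)$. If this vanishes, then $E=0$ over the set where $\up\ne0$. Also $E=0$ over the interior of the zero set of $\up$, so $E\equiv0$ by continuity. Thus equality holds exactly when both the symmetric and the antisymmetric part of $\nabla\up$ vanish.
\end{proof}

\begin{coro}\label{zermelocor}
Every Zermelo-like problem on a closed surface satisfies $A\max\kappa\ge2\pi\chi(M)$. On the sphere and the projective plane, equality holds only for the round metrics with zero drift.
\end{coro}

\begin{proof}
By Theorem \ref{zermelo}, $4\pi^2\chi\le\int_\H\psi\kappa\,\dL\le2\pi A\max\kappa$. Equality forces $\kappa$ to be constant and $\up$ to be parallel. A parallel one-form vanishes when $\chi\ne0$.
\end{proof}

\begin{remark}
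The left-hand inequality of Theorem \ref{meanvalue} does need reversibility. Zermelo's problem on the unit sphere, with a rotation of angular velocity $\alpha\in(0,1)$ as drift, is Katok's example. It has $\kappa\equiv1$ (see \cite{BRS}) and $A=4\pi/(1-\alpha^2)$.
\end{remark}

\subsection{Arbitrary control systems}

Bavard \cite{Bavard} proved that a complete simply connected Riemannian surface with curvature at most $1$ has a point where the injectivity radius is at least $\pi$. On the sphere this extends to all control systems, under a hypothesis on conjugate times only.

\begin{theorem}\label{thick}
If a control system on $S^2$ has no conjugate time smaller than $T$, there is a point $p$ with $i(p)\ge T$.
\end{theorem}

\begin{proof}
Suppose that $\max i<T$. Call a lens from $p$ \emph{tight} if its length is $i(p)$. By (E3), there is a tight lens from every point. By (L2) and the continuity of $i$, there is a tight lens $D$ of least area. Let it go from $p$ to $q$, with length $a=i(p)$.

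By minimality Lemma \ref{push} applies, and we use its notation. We have $a'_\eps:=i(p_\eps)\le a_\eps$ and $a'_\eps\to a$. Let $\eta_1,\eta_2$ be distinct minimizing geodesics of length $a'_\eps$ from $p_\eps$ to a common point $x$.

If $x=q$, then $D_\eps$ is tight. If $x\in D_\eps\setminus\{q\}$, then by (L1) the two geodesics bound a tight lens inside $D_\eps$. Both cases contradict the choice of $D$. So $x\notin D_\eps$, and both $\eta_j$ leave $p_\eps$ with velocity outside $S(D_\eps)$.

Identify $\H_{p_\eps}$ with $\H_p$, smoothly in $\eps$. For small $\eps$ and $t$ near $a$, consider the point reached at time $t$ by the geodesic leaving $p_\eps$ with covector $\la$. By (E1), it equals $\exp_pZ(\eps,\la,t)$ for a unique smooth map $Z$ with $Z(0,\la,t)=t\xi_\la$.

Put $\ell=F(Z)$. Then $\ell(0,\la,t)=t$, and the first variation formula gives $\partial_\eps\ell(0,\la,t)=\langle\la,w\rangle$. Therefore
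\[
\frac{\ell(\eps,\la,a_\eps)-a}{\eps}\ \longrightarrow\ \langle\la,w\rangle-m\qquad\text{in }C^1(\H_p)\text{ as }\eps\to0 .
\]
The limit has exactly two zeros, both simple. So for small $\eps$ the left side has exactly two zeros. They are the initial covectors of the sides of $D_\eps$, since for these $Z(\eps,\la,a_\eps)$ is $a$ times the initial velocity of a side of $D$.

By Lemma \ref{push}, the left side is therefore negative for velocities outside $S(D_\eps)$. Since $\partial_t\ell>0$, the two vectors $Z_1,Z_2$ associated with $\eta_1,\eta_2$ at time $a'_\eps$ have norm less than $a=i(p)$. Both are mapped to $x$ by $\exp_p$, so $Z_1=Z_2$.

On the other hand, the distance in $TM$ between $Z_j$ and $a'_\eps\dot\eta_j(0)$ tends to $0$ with $\eps$. By (E1), the vectors $a'_\eps\dot\eta_1(0)$ and $a'_\eps\dot\eta_2(0)$ stay a definite distance apart. This is a contradiction.
\end{proof}

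\begin{theorem}\label{general}
Consider any control system on the sphere or the projective plane, with no conjugate time smaller than $T$. Then $A\ge T^2\chi(M)/(4\pi)$. Consequently every control system on these surfaces satisfies
\[
A\cdot\max_\H\kappa\ge\frac\pi4\,\chi(M).
\]
\end{theorem}

\begin{proof}
We may assume that $M=S^2$. Choose $p$ with $i(p)\ge T$, and let $U=\exp_pB_p(T)$, an open disc. Fix $r\in(0,T)$. Let $C_r$ be the circle $\{d(p,\cdot)=r\}$, let $x\in C_r$, and put $k=\min(r,T-r)$.

\emph{Step 1: $i(x)\ge T-r$.} Otherwise, two distinct geodesics of length less than $T-r$ go from $x$ to some point $x'$. Precede both by the minimizing geodesic from $p$ to $x$. Run the two paths backwards from $x'$ and lift them by the exponential map of the reversed metric $F(-\,\cdot)$, which also has no conjugate time smaller than $T$.

The lifts differ when they reach $x$, so by uniqueness of lifts they differ at the end. This gives two distinct geodesics of length less than $T$ from $p$ to $x'$, contrary to $i(p)\ge T$.

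\emph{Step 2: some $x'\in C_r$ satisfies $d(x,x')\ge k$.} Otherwise $C_r$ lies in $K=\{d(x,\cdot)\le b\}$ for some $b<k$. By Step 1, $K$ is a closed disc in $U$. It therefore contains the disc $\{d(p,\cdot)\le r\}$ bounded by $C_r$.

Extend the minimizing geodesic from $x$ to $p$ until it has length $b'\in(b,k)$. By Step 1 its endpoint is not in $K$. But the distance from $p$ to this endpoint is at most $b'<r$, a contradiction.

\emph{Step 3: the lengths $L_\pm(r)$ of $C_r$ in its two orientations satisfy $L_++L_-\ge4k$.} Let $\nu_\pm$ be the two length measures on $C_r$. Let $I_x$ be the arc which starts at $x$ in the positive direction and has $\nu_+(I_x)=k$.

Both arcs from $x$ to the point $x'$ of Step 2 have length at least $k$. So $I_x$ lies in the positive arc, and $\nu_-(I_x)\le L_--k$. Integrating with respect to $d\nu_+(x)$ and using Fubini's theorem, we get $kL_-\le L_+(L_--k)$. Hence
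\[
k(L_++L_-)\le L_+L_-\le\tfrac14(L_++L_-)^2 .
\]

\emph{Step 4: the area.} Use polar coordinates $(r,\vartheta)$ on $U\setminus\{p\}$. At each point, the convex set $\{h\le1\}$ contains $0$ and $dr$. It also contains covectors whose $d\vartheta$-components are $F(\partial_\vartheta)$ and $-F(-\partial_\vartheta)$. So its measure is at least $\frac12\big(F(\partial_\vartheta)+F(-\partial_\vartheta)\big)$. By (\ref{area}) and Step 3,
\[
2\pi A\ge\int_0^T(L_++L_-)\,dr\ge4\int_0^T\min(r,T-r)\,dr=T^2 .
\]

Finally, for every $c>0$ with $\kappa\le c$ we may take $T=\pi/\sqrt c$, which gives $Ac\ge\pi\chi/4$. Hence $\max\kappa>0$, and we may take $c=\max\kappa$.
\end{proof}

\section{Conclusion}

On the sphere and the projective plane, inequality (\ref{GB}) holds with its Riemannian constant for two classes of control systems: those whose curves of velocities are symmetric about the origin, and those whose curves of velocities are ellipses surrounding the origin. The two proofs are unrelated, which suggests that (\ref{GB}) may hold for every control system on these surfaces. We have proved this only up to the factor $8$ of Theorem \ref{general}.

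The obstacle lies in Lemma \ref{nobigon}. Without reversibility, the geodesics from $x$ to $x'$ and from $x'$ to $x$ are in general distinct even for nearby points, so arbitrarily short bigons exist. We also do not know whether Theorem \ref{main}, whose hypothesis concerns conjugate times only, remains true for Zermelo-like problems.

\end{document}
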